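# The best greedy ordering for the integer knapsack problem

Claude

*Autonomous unpublished manuscript*

This paper studies how to order the items of an integer knapsack problem so that the greedy heuristic obtains the largest value. With $d$ constraints, the best ordering has worst-case performance ratio $r_d$, where $r_1=60/71$ and $r_d=1/d$ for $d\ge2$. The main result is that, for fixed $d\ge 2$, the best ordering can be approximated in polynomial time within every factor below $r_{d-1}$, and within no factor above $r_{d-1}$ unless P = NP. For one constraint and $n$ items, the factor $1-\varepsilon$ is obtained in time $(1/\varepsilon)^{O(1)}n^{\frac12\log_2(1/\varepsilon)+O(1)}$. Under the $t$-SUM conjecture, this exponent of $n$ is optimal up to an additive constant.

*knapsack problem; greedy heuristic; approximation threshold; worst-case performance*

## 1. Introduction

The greedy heuristic for the integer knapsack problem is a family of $n!$ procedures, one for each ordering of the items. Each takes the items in turn and packs every item as often as it still fits. Its analysis has concentrated on particular orderings. Suppose that every item fits at least $k$ times. The density ordering then guarantees the fraction $k/(k+1)$ of the optimal value (Fisher [6]). Kohli and Krishnamurti [11] showed that the total-value ordering guarantees more, namely $0.5913\ldots$ when $k=1$. They later showed that the better of the two guarantees $(k+1)/(k+2)$ [12].

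This paper asks how well the ordering can be chosen in polynomial time, when it is measured against the best ordering for the same problem. Let $r_d$ denote the worst-case ratio of the value of the best ordering to the optimal value, for problems with $d$ constraints. We show that $r_1=60/71$ and $r_d=1/d$ for $d\ge2$. Our main result is that, unless P = NP, *the approximation threshold for a fixed number $d\ge2$ of constraints equals the worst-case ratio for $d-1$ constraints*. The threshold is therefore $60/71$ for $d=2$ and $1/(d-1)$ for $d\geq3$. With three constraints, for example, a solution worth 99% of the optimum can be found in polynomial time [3], but it is NP-hard to find an ordering worth 51% of the best ordering.

For one constraint we give an approximation scheme, and show under the $t$-SUM conjecture that its exponent cannot be lowered by more than 3. We also obtain the exact worst-case ratio for each $k$. For $k\ge3$, it is already guaranteed by trying each item first and following it with one total-value step.

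Greedy solutions are lexicographic maxima, which Eldredge and Gupte [5] study for general integer programs. They show that the best one is optimal for 0–1 programs with non-negative objectives, but that in general it can be worth little more than $1/n$ of the optimum. Our example for $r_d$ adapts theirs. The bound $r_1\ge60/71$ is a short deduction from the analysis of First-Fit-Decreasing bin packing by Johnson et al. [10]. The same deduction from Garey et al. [7] gives $r_d\ge1/(d+\frac13)$, which Lemma 1 improves to the exact value. Reductions from $t$-SUM have been used for the optimum of the two-constraint knapsack problem [2, 13]. We know of no earlier result on the approximation threshold for the best ordering.

## 2. The best-order greedy heuristic

Let Problem P have $n$ items and $d$ capacity constraints. Item $i$ has unit value $v_i>0$ and a non-zero vector $w_i=(w_{i1},\dots,w_{id})$ of non-negative unit weights. A solution $x$ contains a non-negative integer number of units of each item and has value $v(x)=\sum_i v_ix_i$. Let $Z$ denote the optimal value. The data are rational in all statements about running time.

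We delete items that do not fit, and scale the capacities to 1 when convenient. An exhausted constraint is not used by any item that still fits, so its capacity can also be reset to 1.

A *step* on an item packs as many of its units as the remaining capacities allow. Steps that pack nothing are ignored. A *greedy solution* is the outcome of any sequence of steps. Every such sequence begins an ordering, and completing the ordering can only add value. Hence the largest value $Z_b$ of a greedy solution is the value of the best ordering, and $r_d=\inf Z_b/Z$.

Let $Z_s$ denote the largest value obtained in at most $s$ steps. Thus $Z_1$ is the value of the first step of the total-value heuristic, and $Z_2$ is found by trying each item first and then making a total-value step.

Three observations are used throughout.

*Halving.* Every step consumes more than half of the remaining capacity of some constraint, namely one that excludes a further unit.

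*Peeling.* Let $x$ be feasible. If an item of $x$ fits only once, a step on it packs exactly the one unit that $x$ contains. Make this step, remove the unit from $x$, and repeat. No value is lost. At the end, the rest of $x$ is feasible for the remaining capacities, and each of its items fits at least twice.

*Listing.* For $d=1$, a feasible solution with unused capacity $e$ is greedy if and only if its items can be listed so that each unit weight exceeds $e$ plus the total weight packed of all later items. In particular, steps occur in decreasing order of weight.

Lemma 1 bounds $Z$ by constructing prices for the constraints. Theorem 2 then determines $r_d$.

**Lemma 1.** *If $d\ge2$ and every item fits at least twice, then $Z\le dZ_2$.*

**Proof.** Let all capacities be 1 and let $Z_2=1$. Assign each item $i$ to a constraint $g$ in which its weight is largest. A first step on $i$ packs $k_i=\lfloor1/w_{ig}\rfloor\ge2$ units, so $k_iw_{ig}>2/3$ and $v_i\le 1/k_i<\frac32w_{ig}$. It suffices to find prices $\pi\ge0$ with sum $d$ such that

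$$v_i\le\pi\cdot w_i\quad\text{for all } i. \tag{1}$$

If $\pi=(1,\dots,1)$ fails, we may assume that it fails for an item assigned to constraint 1. For $0\le\kappa\le\frac12$, consider

$$\pi=(\alpha,\beta,\dots,\beta),\qquad \alpha=1+\kappa,\qquad\beta=1-\frac{\kappa}{d-1}.$$

These prices are positive, have sum $d$, and satisfy $\alpha+\beta\ge2$. At $\kappa=\frac12$, all items assigned to constraint 1 satisfy (1). Take the least $\kappa$ for which they do. As $\kappa>0$, one of them, say $i$, satisfies (1) with equality.

Suppose that an item $j$, assigned to constraint 2 say, violates (1). Let $a=k_iw_i$ and $b=k_jw_j$. Then

$$\pi\cdot(a+b)<k_iv_i+k_jv_j\le2\le\alpha+\beta .$$

Hence $a+b$ cannot exceed 1 both in constraint 1 and in another constraint.

*Case 1.* $a_1+b_1\le1$.

Let $z=\max_{g\ge2}a_g$. After a step on $i$, there is room for $q=\lfloor(1-z)/w_{j2}\rfloor\le k_j$ units of $j$. Since $z+qw_{j2}>1-w_{j2}\ge\frac12$, the two steps are worth at least

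$$\alpha a_1+\beta(z+qw_{j2})>\frac{\alpha+\beta}2\ge1 .$$

*Case 2.* $a_g+b_g\le1$ for all $g\ge2$.

After a step on $j$, there is room for $q=\lfloor(1-b_1)/w_{i1}\rfloor\le k_i$ units of $i$. In the same way, the two steps are worth at least $\beta b_2+\alpha(b_1+qw_{i1})>1$.

Both cases contradict $Z_2=1$. Hence (1) holds. $\square$

**Theorem 2.** *$r_1=60/71$, and $r_d=1/d$ for $d\ge2$.*

**Proof.** For the lower bounds, peel an optimal solution and delete the items that its remainder does not use. We may thus assume that every item fits twice. For $d\ge2$, Lemma 1 applies.

For $d=1$ we use the following theorem of Johnson et al. [10]: if a list of pieces, each at most half the size of a bin, can be packed in $N$ bins, then First-Fit-Decreasing uses at most $\frac{71}{60}N+O(1)$ bins. Apply it to $N$ copies of an optimal solution, keeping the units of each item consecutive. These units fill the bins in order, each bin receiving as many as fit, until they run out. For each item, at most one bin receives an incomplete step. Thus all but at most $n$ bins hold greedy solutions, and

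$$NZ\le\left(\tfrac{71}{60}N+O(1)\right)Z_b+nZ .$$

Letting $N\to\infty$ gives $Z\le\frac{71}{60}Z_b$.

To show that this bound is tight, take capacity 71 and three items whose weights and values are 20, 15 and 12. Any first step packs 60 and leaves room for nothing else, whereas $Z=20+15+3\cdot12=71$.

For $d\ge2$, take $d$ items of value 1 and let all capacities be $N^2d$. Item $g$ has weight $Nd$ in constraint $g$ and weight 1 in the others. Any first step packs $N$ units and exhausts a constraint, so $Z_b=N$. It is feasible to pack $N-1$ units of every item. Hence $Z_b/Z\le N/(d(N-1))$, which tends to $1/d$. $\square$

## 3. Approximating the best ordering

The algorithm rests on the fact that a long run of steps leaves little of some capacity. The later steps therefore make little use of that constraint. Lemma 3 shows that such a constraint can be disregarded.

**Lemma 3.** *Fix $d\ge2$ and $0<\rho<r_{d-1}$. There is a constant $\tau\in(0,1)$ with the following property. Given a feasible solution $x$ that uses at most the fraction $\tau$ of some capacity, a greedy solution of value at least $\rho\,v(x)$ can be found in polynomial time.*

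**Proof.** Choose $\rho'$ with $\rho<\rho'<r_{d-1}$. There is a constant $s\ge2$ such that

$$Z_s\ge\rho'Z \tag{2}$$

for every problem with $d-1$ constraints in which all items fit twice. If $d-1\ge2$, Lemma 1 gives $s=2$. If $d-1=1$, halving shows that the units packed after the first $s$ steps fit into the knapsack $2^s$ times. They are worth at most $2^{-s}Z$, so $Z_s\ge(60/71-2^{-s})Z$, and a large $s$ suffices. Choose a rational $\tau\in(0,1)$ with $1/\rho'+s\tau\le1/\rho$.

Let constraint $d$ be the one that $x$ uses little, and peel $x$. The remainder still uses at most the fraction $\tau$ of the remaining capacity of constraint $d$. We may therefore assume that $x\neq0$, that every item fits twice, and that all capacities are 1. Find a greedy solution of value $Z_s$ by enumeration, and scale the values so that $Z_s=1$. We show that $v(x)\le1/\rho$.

Let $v'_i=v_i-sw_{id}$. Let Problem P′ have the first $d-1$ constraints, the values $v'_i$, and the items with $v'_i>0$. Since a first step is worth at most 1, halving gives $v_i<2\max_gw_{ig}$. An item of P′ has $2w_{id}<v_i$, so its largest weight is not in constraint $d$. A first step on it is thus the same in P′ as in P. A later step packs no more units than a first step would. Hence every step in P′ has $v$-value at most 1.

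Consider a greedy solution $y$ of P′ with at most $s$ steps. If $y$ satisfies constraint $d$, the same steps produce $y$ in P, and $v'(y)\le v(y)\le1$. Otherwise $v'(y)<v(y)-s\le0$. By (2), the optimal value of P′ is at most $1/\rho'$. Consequently,

$$v(x)=v'(x)+s\sum_iw_{id}x_i\le\frac1{\rho'}+s\tau\le\frac1\rho .\qquad\square$$

The hardness proofs below use a familiar fact. A sum of powers of two that equals $2^t-1$ has at least $t$ terms, and it has exactly $t$ only if they are $1,2,\dots,2^{t-1}$. This follows by repeatedly merging equal terms.

**Theorem 4.** *Fix $d\ge2$ and $0<\rho\le1$. The problem of finding an ordering of value at least $\rho Z_b$ is*

(i) *solvable in polynomial time if $\rho<r_{d-1}$;*

(ii) *NP-hard if $\rho>r_{d-1}$.*

**Proof.** (i) Choose $\rho'$ with $\rho<\rho'<r_{d-1}$, and let $\tau$ be the constant of Lemma 3 for $\rho'$. Choose a positive integer $h$ with $2^{-h}\le\tau$ and $\rho'(1-1/h)^2\ge\rho$. For fixed $d$ and $h$, a feasible solution of value at least $(1-1/h)Z$ can be found in polynomial time (Chandra, Hirschberg and Wong [3]).

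For every greedy solution $y$ with at most $dh^2$ steps, including the empty one, and for every constraint $g$, do the following.

1. Take the capacities left by $y$ and multiply that of constraint $g$ by $\tau$. Find a solution $x$ within the factor $1-1/h$ of the optimum for these capacities.
2. Apply Lemma 3 to $x$ and the capacities left by $y$. Append the resulting steps to $y$.

Return the best greedy solution found. The running time is polynomial.

If a best greedy solution has at most $dh^2$ steps, it is enumerated. Otherwise, divide its first $dh^2$ steps into $h$ blocks of $dh$ consecutive steps. One block is worth at most $Z_b/h$. Let $y$ consist of the steps before this block, and $z$ of all the steps after it.

Within the block, the remaining capacity of some constraint $g$ is halved at least $h$ times. Hence $z$ is feasible for the capacities used in instruction 1 for this $y$ and $g$. The value returned is at least

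$$v(y)+\rho'\left(1-\frac1h\right)v(z)\ \ge\ \rho'\left(1-\frac1h\right)^2Z_b\ \ge\ \rho Z_b .$$

(ii) We add a constraint to a problem on which every ordering performs poorly. If a subset-sum instance is solvable, the new constraint can be tightened so that it steers the heuristic to the optimum. Otherwise, it never restricts the original items.

Let positive integers $b_1,\dots,b_t$ and $T$ form an instance of subset sum. Put

$$M=2^t\Big(T+\sum_jb_j\Big),\qquad S=(2^t-1)M^2+tM+T .$$

Let $\mathcal A$ consist of the numbers $2^{j-1}M^2+M$ and $2^{j-1}M^2+M+b_j$, $1\le j\le t$.

Suppose that members of $\mathcal A$, with repetition allowed, sum to $S$. There are fewer than $2^t$ of them, so no carries arise from the last two digits in base $M$. Hence there are exactly $t$ of them, and their powers of two sum to $2^t-1$. There is thus one for each $j$, and the $b_j$ that occur sum to $T$.

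Conversely, a subset with sum $T$ selects one member for each $j$, and these members sum to $S$. Each exceeds the sum of the smaller ones. By the listing observation, they form a greedy solution that fills capacity $S$ exactly.

By the examples in Theorem 2, there is a fixed Problem J with $d-1$ constraints, and a rational $\eta>0$, such that

$$Z_b(\mathrm J)+\eta<\rho Z(\mathrm J).$$

Let J have items $1,\dots,m$ and optimal solution $x$. Let the integer $K$ exceed the number of units in any feasible solution of J. Put

$$A=K^m,\qquad E=\sum_{i=1}^m x_iK^{i-1}<A.$$

Add a constraint of capacity $AS+E$, in which item $i$ has weight $K^{i-1}$. Every feasible solution of J has weight less than $A$ in this constraint. For each $a\in\mathcal A$, add an auxiliary item of value $\eta a/S$, with weight $Aa$ in the new constraint and zero in the others. The auxiliary items in any feasible solution are worth at most $\eta$.

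If the subset-sum instance is solvable, steps on auxiliary items can leave exactly $E$ in the new constraint. Steps on items $m,m-1,\dots,1$ then pack exactly $x$, because the $x_i$ are the digits of $E$ in base $K$ and $x$ satisfies the other constraints. Hence $Z_b\ge Z(\mathrm J)$.

If it is not solvable, the auxiliary items never occupy more than $A(S-1)$. The new constraint then never limits a step on an item of J. These items therefore form a greedy solution of J, and $Z_b\le Z_b(\mathrm J)+\eta<\rho Z(\mathrm J)$.

An ordering of value at least $\rho Z_b$ distinguishes the two cases. $\square$

## 4. The single-constraint problem

Let $d=1$, with capacity $C$ and weights $w_i$. The following scheme combines the separation of large and small items used by Ibarra and Kim [9] with the two-list search of Horowitz and Sahni [8].

**Theorem 5.** *Let $d=1$ and $\varepsilon=2^{-p}$, where $p$ is a positive integer. An ordering of value at least $(1-\varepsilon)Z_b$ can be found in $2^{O(p)}n^{\lceil(p+1)/2\rceil}\log (n+1)$ arithmetic operations.*

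**Proof.** Let $s=p+1$. Call an item *small* if its weight is at most $2^{-s}C$, and *large* otherwise. Let $\delta$ be the greatest density of a small item, or zero if there is none. For a greedy solution $y$ consisting of large items, define

$$\Phi(y)=\delta C+\sum_i(v_i-\delta w_i)y_i .$$

Every greedy solution packs its large items first, so $Z_b\le\max\Phi$. Following $y$ with a step on the densest small item, if there is one, gives a value of at least $\Phi(y)-2^{-s}\delta C$. A first step on that item shows that $Z_b\ge\delta C/2$, so the loss is at most $\varepsilon Z_b$. It remains to maximize $\Phi$.

By halving, $y$ has at most $s$ steps. Let them pack $q_1,q_2,\dots$ units. Each step after the first packs less weight than one unit of the preceding item, and the last item is large. Hence $\prod_jq_j<2^s$. The number of sequences of $l\le s$ positive integers with this property is at most

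$$\sum_{q_1,\dots,q_l\ge1}\left(\frac{2^s}{q_1\cdots q_l}\right)^2\le4^s2^l\le8^s .$$

Form two lists. The *heads* are the greedy solutions with at most $\lceil s/2\rceil$ steps, all on large items. The *tails* are the sequences of at most $\lfloor s/2\rfloor$ large items, with multiplicities whose product is less than $2^s$. Each list has at most $2^{O(s)}n^{\lceil s/2\rceil}$ entries.

A tail with items $i_1,\dots,i_l$ and cumulative weights $W_1,\dots,W_l$ is a sequence of steps from capacity $c$ exactly when

$$W_l\le c<\min_j\,(W_j+w_{i_j}).$$

The empty tail is valid for every $c$. The contribution of a tail to $\Phi$ does not depend on the head. Sort the endpoints of the non-empty intervals together with the capacities left by the heads. Scan them in order, keeping the valid tails in a search tree ordered by contribution. This finds the best tail for every head within the stated time. $\square$

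In the $t$-SUM problem, we are given $t$ lists of non-negative integers, with $N$ entries in all, and a target $S$. The question is whether one entry can be chosen from each list so that the sum is $S$. The problem is W[1]-hard with parameter $t$. The $t$-SUM conjecture states that it cannot be solved in time $O(N^{\lceil t/2\rceil-\eta})$ for any fixed $t\ge3$ and $\eta>0$ (see [1]).

**Theorem 6.** *Let $\varepsilon=2^{-(t+5)}$. The $t$-SUM problem reduces, in $O(N+t)$ arithmetic operations, to finding an ordering of value at least $(1-\varepsilon)Z_b$ for a single-constraint problem with at most $N+3$ items.*

**Proof.** Delete the entries that exceed $S$. Let $M=S+2$ and $C=(2^{t+4}-2)M+S+1$, and take the items in Table 1.

**Table 1.** Items for the reduction from $t$-SUM

| Item | Weight | Size | Value |
|---|---|---|---|
| 1 | $3M$ | 3 | 3 |
| 2 | $4M$ | 4 | 4 |
| 3 | $7M+1$ | 7 | 6 |
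| Entry $a$ of list $j$, $1\le j\le t$ | $2^{j+3}M+a$ | $2^{j+3}$ | $2^{j+4}-2$ |

The *size* of an item is $\lfloor w_i/M\rfloor$. A feasible solution has total size at most $16(2^t-1)+14$. Let $B=32(2^t-1)-2t$, the total value of one unit from each list. We claim that $Z_b\ge B+13$ if and only if the $t$-SUM instance is solvable.

If it is solvable, take the selected entries and one unit each of items 1, 2 and 3. This solution fills the knapsack, and each unit is heavier than all the lighter units together. It is therefore greedy, with value $B+13$.

Conversely, consider a greedy solution of value at least $B+13$. Let it contain $f$ units from the lists, of total size $16(2^t-1-\Delta)$, where $\Delta\ge0$ is an integer. Their sizes divided by 16, together with $\Delta$ ones, are powers of two with sum $2^t-1$. Hence $f+\Delta\ge t$. Items 1, 2 and 3 contribute at most their total size, which is at most $14+16\Delta$. The value of the solution is thus at most

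$$32(2^t-1-\Delta)-2f+14+16\Delta=B+14-14\Delta-2(f+\Delta-t).$$

It follows that $\Delta=0$ and $f=t$, so there is exactly one entry $a_j$ from each list.

Items 1, 2 and 3 must now contribute a value of at least 13 within size 14. Their multiplicities are therefore $(3,1,0)$, $(2,2,0)$ or $(1,1,1)$. The first two are not greedy, because the units of item 1 together outweigh a unit of item 2. In the third case, the unused capacity is the integer $e=S-\sum_ja_j\ge0$. The listing condition for item 3 is $e+7M<7M+1$, so $e=0$. This proves the claim.

As $B+13<2^{t+5}$, we have $(1-\varepsilon)(B+13)>B+12$. All values are integers, so the approximate ordering reaches $B+13$ exactly when the instance is solvable. $\square$

For $t=p-5$ we have $\lceil t/2\rceil=\lceil(p+1)/2\rceil-3$. Under the $t$-SUM conjecture, the exponent in Theorem 5 therefore cannot be lowered by more than 3 for any fixed $p\ge8$. Also, unless FPT = W[1], no scheme runs in time $f(\varepsilon)$ times a fixed polynomial in the input length. In particular, the best ordering then has no fully polynomial approximation scheme, although the optimal solution has one [9].

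The worst-case guarantee of the best ordering is much easier to match. For $k\ge3$, let

$$L=\operatorname{lcm}(k,k+1,k+2),\qquad R=1+\frac1{k+2}-\frac1L .$$

This is also the asymptotic ratio of First-Fit-Decreasing for pieces of size at most $1/k$ [4, 10], so the argument of Theorem 2 would give $Z\le RZ_b$. Theorem 7 shows directly that two steps suffice. The inequalities (4) in its proof resemble the pair weights used in [10].

**Theorem 7.** *If $d=1$ and every item fits at least $k\ge3$ times, then $Z\le RZ_2$.*

**Proof.** Let $C=1$ and $Z_2=1$. Put $k_i=\lfloor1/w_i\rfloor$ and $e_i=1-k_iw_i<1/(k+1)$. Since $L\ge k(k+1)(k+2)/2$,

$$R\ge1+\frac{k-1}{k(k+1)}\ge1+\frac1{k+3}. \tag{3}$$

Hence $\theta=1-1/R\ge1/(k+4)$. Call an item *light* if its weight is at most $\theta$, and *heavy* otherwise. Let $\delta$ be the greatest density of a light item, or zero if there is none. A first step on a light item fills more than $1-\theta$, so $\lambda=1-\delta(1-\theta)>0$.

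Define reduced values $u_i=(v_i-\delta w_i)/\lambda$. Two steps that leave at most $\theta$ unused have reduced value at most $(1-\delta(1-\theta))/\lambda=1$. Thus, for heavy items $i$ and $j$,

$$k_iu_i\le1,\qquad\text{and}\qquad k_iu_i+u_j\le1\ \text{ if } w_j\le e_i. \tag{4}$$

For the first inequality, follow $i$ with the densest light item, whose reduced value is zero. If there is no light item, then $u_i=v_i$. For the second, note that $e_i<2\theta$, so one unit of $j$ fits and leaves less than $\theta$.

Let $X$ consist of the units of an optimal solution that have positive reduced value, and let $U$ be their total reduced value. All of them are heavy. As $Z\le\lambda U+\delta$ and $\lambda R+\delta=R$, it suffices to prove $U\le R$. We may assume that $X$ is not empty.

Set aside a lightest unit of $X$. Let its weight be $\mu$ and its reduced value $y$, and put $c=\lfloor1/\mu\rfloor$. Then $k\le c\le k+3$ and $0<y\le1/c$. Call any other unit $i$ of $X$ *open* if $e_i\ge\mu$, and *closed* otherwise. By (4),

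$$U\le F(y)=y+\sum_{i\text{ closed}}\frac1{k_i}+\sum_{i\text{ open}}\frac{1-y}{k_i}.$$

As $F$ is affine, it suffices to bound it at $0$ and $1/c$.

(i) $F(0)\le R$.

We have $1/k_i<(1+1/k)w_i$, and the other units weigh at most $1-\mu<1/R$. By (3), $R^2\ge1+2/(k+3)\ge1+1/k$. Hence $F(0)\le(1+1/k)/R\le R$.

(ii) $F(1/c)\le R$.

We bound the term of each other unit by a number $h_i<w_i/(1-\mu)$, so that $\sum_i h_i<1$. For a closed unit, take $h_i=1/k_i$. An open unit has $k_i\le c-1$. Since $w_i>1/(k_i+1)$ and $1-\mu<c/(c+1)$, we may take for it any $h_i$ in the interval

$$\left[\frac{c-1}{ck_i},\ \frac{c+1}{c(k_i+1)}\right],\quad\text{which has length}\quad\frac{2k_i+1-c}{ck_i(k_i+1)}>0 .$$

If $c=k+3$, this gives $F(1/c)<1+1/(k+3)\le R$.

If $c\le k+2$, let $D=\operatorname{lcm}(k,\dots,c)$. Every $h_i$ can be chosen as a multiple of $1/D$. This is clear for closed units. For an open unit with $k_i=c-1$, take the left endpoint $1/c$. Any other open unit has $k_i=k$ and $c=k+2$, and its interval has length $(k-1)/(k(k+1)(k+2))\ge1/D$. Thus

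$$F(1/c)\le1+\frac1c-\frac1D .$$

For $c=k$, $k+1$ and $k+2$, the right-hand side equals $1$, $1+(k-1)/(k(k+1))$ and $R$, respectively. By (3), each is at most $R$. $\square$

The example in Table 2 shows that no ordering improves this bound. Each weight divides $L$, so any first step packs exactly $L$ and leaves too little room for the lightest item. The optimal solution fills the capacity $RL$. For $k=1$ or $2$, adding an item of weight and value $60/k$ to the example for $k=3$ shows that the ratio remains $60/71$.

**Table 2.** Worst-case example for every ordering, with $C=L+L/(k+2)-1$

| Item | Weight and value | Optimal units ($k$ odd) | Optimal units ($k$ even) |
|---|---|---|---|
| 1 | $L/k$ | $(k-1)/2$ | $k-1$ |
| 2 | $L/(k+1)$ | 1 | 2 |
| 3 | $L/(k+2)$ | $(k+3)/2$ | 0 |

Table 3 compares these ratios with the earlier bounds. For $k\ge3$, the last column is guaranteed in $O(n^2)$ time by Theorem 7.

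**Table 3.** Worst-case ratios for one constraint

| $k$ | Density [6] | Total-value [11] | Better of the two [12] | Best ordering |
|---|---|---|---|---|
| 1 | 0.5000 | 0.5914 | 0.6667 | $60/71\approx0.8451$ |
| 2 | 0.6667 | 0.7027 | 0.7500 | $60/71\approx0.8451$ |
| 3 | 0.7500 | 0.7678 | 0.8000 | $60/71\approx0.8451$ |
| 4 | 0.8000 | 0.8101 | 0.8333 | $20/23\approx0.8696$ |
| 5 | 0.8333 | 0.8396 | 0.8571 | $210/239\approx0.8787$ |

## 5. Conclusion

Under the stated complexity assumptions, the best greedy ordering is harder to approximate than the knapsack optimum for every fixed number of constraints. The reason is that the heuristic can benefit from having less capacity, because a tight constraint stops it from packing too many units of one item. One constraint is enough to make this benefit depend on a subset-sum instance. The other $d-1$ constraints determine how large the benefit can be.

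Theorem 4 does not settle whether the factor $r_{d-1}$ itself can be attained in polynomial time, and the exponents given by Theorems 5 and 6 differ by 3. It may also be useful to determine the threshold when all unit weights of each item lie within a fixed factor of one another, relative to the capacities. The reduction in Theorem 4 does not apply to such problems.
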